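# On exact penalization preserving generalized convexity in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-objective problems whose objective function is continuous and componentwise semi-strictly quasi-convex on an open convex superset $Y$ of the closed feasible set $X$. Günther and Tammer recover the efficient solutions from two problems on $Y$, one with an additional objective, by intersecting their solution sets with $X$ and with its boundary. We show that a single problem of the original type suffices if $X$ is convex and either the space is normed or $X$ has an interior point. The new problem has the same number of objectives, these are again continuous and semi-strictly quasi-convex, and its efficient, weakly efficient and strictly efficient solutions are exactly those of the constrained problem. In normed spaces the construction remains exact and continuous for nonconvex $X$, where generalized convexity cannot be preserved in general.

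For $Y=\mathbb R^n$ and convex $X$ we give a closed formula that uses $n+1$ values of the objective function and the infima of its components. If $n\ge2$ and the boundary of $X$ contains a segment, no continuous rule with fewer values works for two objectives. Finally, for $Y=\mathbb R^n$, all continuous quasi-convex objectives admit an exact continuous quasi-convex penalization if and only if $X$ is convex and its boundary contains no segment.

*Mathematics Subject Classification.* 90C29, 90C26, 26B25, 52A20.

*Key words and phrases.* Multi-objective optimization, Pareto efficiency, generalized convexity, exact penalization, gauge function.

## 1. Introduction

Quasi-convex functions have convex lower-level sets, and every local minimum point of a semi-strictly quasi-convex function is global (see Cambini and Martein [3]). When the constraints of a problem are removed by penalization, one would like these properties to survive.

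Let $f=(f_1,\dots,f_m)$ be minimized over a closed set $X$ in a real topological linear space. Let $Y\supseteq X$ be convex, the main case being the whole space. Günther and Tammer [11], extending [10], append to $f$ a function $f_{m+1}$ for which $X$ is a lower-level set and $\operatorname{bd}X$ the corresponding level line. For $f$ componentwise semi-strictly quasi-convex on $Y$ they prove

$$\operatorname{Eff}(X\mid f)=\big[X\cap \operatorname{Eff}(Y\mid f)\big]\cup\big[\operatorname{bd}X\cap \operatorname{Eff}(Y\mid (f,f_{m+1}))\big] \tag{1.1}$$

[11, Th. 3.1, Cor. 3.3]. They have analogous formulas for strict efficiency and, under further assumptions including $\operatorname{int}X\neq\emptyset$, for weak efficiency [11, Cor. 3.30, Cor. 3.15]. Both auxiliary problems can be generalized-convex only if $X$ is convex [11, Lem. 2.51]. The approach was applied to forbidden regions in [8] and carried over to general ordering cones in [9], still with two auxiliary problems.

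Our aim is to replace (1.1) and its two analogues by

$$\operatorname{Eff}(X\mid f)=\operatorname{Eff}(Y\mid F),\qquad \operatorname{WEff}(X\mid f)=\operatorname{WEff}(Y\mid F),\qquad \operatorname{SEff}(X\mid f)=\operatorname{SEff}(Y\mid F), \tag{1.2}$$

with one function $F:Y\to\mathbb R^m$ in the same class as $f$. This removes the second problem, the additional objective and both intersections. Unlike [11], we assume that $f$ is continuous and $Y$ is open. The results are as follows.

- *Semi-strictly quasi-convex objectives* (Theorem 3.1). If the space is normed, or if $X$ is convex with nonempty interior, then (1.2) holds for a continuous $F$. This function is componentwise semi-strictly quasi-convex whenever $X$ is convex. No Lipschitz condition is needed.
- *A closed formula* (Theorems 4.1 and 4.4). For $Y=\mathbb R^n$ and convex $X$, the value $F(y)$ can be computed from $n+1$ values of $f$ and the constants $\inf f_i$. The formula also preserves convexity and local Lipschitz continuity. The number $n+1$ is optimal among continuous rules for two objectives if $n\geq 2$ and $\operatorname{bd}X$ contains a segment.
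- *Quasi-convex objectives* (Theorem 5.1). Formula (1.1) fails for this class [11, Rem. 3.2]. For $Y=\mathbb R^n$, we show that the class admits exact penalization within itself precisely when $X$ is convex and $\operatorname{bd}X$ contains no segment.

The known reductions to a single problem add a penalty term to the objectives. Clarke's principle [4] and its vector versions (Ye [16], Apetrii *et al.* [1]) add a multiple of the distance $d_X$, or of a related function, and rely on Lipschitz-type conditions. The scalar projective penalties of Galvan *et al.* [7] and Norkin [14] avoid such conditions by adding $d_X$ to the composition of the objective with a projection. Adding $d_X$ can destroy quasi-convexity even when $X$ is a half-plane (Example 2.5). To our knowledge, a continuous exact penalization within the class of semi-strictly quasi-convex multi-objective problems was not known.

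We borrow the composition with a retraction from [7, 14] and the gauge of $X$ from [10]. Our constructions are also related to the work of De Bernardi and Veselý [5, 6] on extending scalar quasi-convex functions. They build functions from nested convex sets, and [5, Prop. 5.1] preserves the minimizers of an extension from a subspace by a device that we reuse in (4.1). Our problem is different: $f$ is already given on $Y$, and each infeasible point has to be dominated by one feasible point in all components at once.

Section 2 fixes the notation and defines exact penalizations. Section 3 contains the main theorem. Section 4 is devoted to the closed formula and Section 5 to quasi-convex objectives. Section 6 lists what remains open.

## 2. Preliminaries

Throughout, $\mathcal V$ is a real topological linear space, $Y\subseteq\mathcal V$ is convex, and $X\subseteq Y$ is nonempty and closed in $\mathcal V$. We put $I_m:=\{1,\dots,m\}$. For points $y^0,y^1$ we write $y^\lambda:=(1-\lambda)y^0+\lambda y^1$. A *segment* has distinct endpoints. In a normed space, $d_A$ is the distance to the set $A$, with $d_\emptyset=+\infty$. The space $\mathbb R^n$ carries the Euclidean norm. Both $\le$ and $<$ are understood componentwise in $\mathbb R^m$.

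### 2.1. The constrained problem $(\mathcal P_X)$

For $f:Y\to\mathbb R^m$ we consider

$$f(x)\to\operatorname*{v-min}_{x\in X}. \tag{$\mathcal P_X$}$$

A point $x^0\in X$ belongs to

- $\operatorname{Eff}(X\mid f)$ if no $x\in X$ satisfies $f(x)\le f(x^0)$ and $f(x)\ne f(x^0)$;
- $\operatorname{WEff}(X\mid f)$ if no $x\in X$ satisfies $f(x)<f(x^0)$;
- $\operatorname{SEff}(X\mid f)$ if no $x\in X\setminus\{x^0\}$ satisfies $f(x)\le f(x^0)$.

Thus $\operatorname{SEff}\subseteq\operatorname{Eff}\subseteq\operatorname{WEff}$. For $\emptyset\neq I\subseteq I_m$ we put $f_I:=(f_i)_{i\in I}$. The definitions give, for any $F:Y\to\mathbb R^m$ and $x,y\in Y$,

$$x\in\operatorname{Eff}(Y\mid F),\quad F(y)\le F(x)\quad\Longrightarrow\quad y\in\operatorname{Eff}(Y\mid F), \tag{2.1}$$

and the same implication with $\operatorname{WEff}$ in place of $\operatorname{Eff}$.

### 2.2. Generalized convexity

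A function $g:Y\to\mathbb R$ is *quasi-convex* if its lower-level sets are convex. It is *semi-strictly quasi-convex* if $g(y^1)<g(y^0)$ implies $g(y^\lambda)<g(y^0)$ for all $\lambda\in(0,1)$. It is *explicitly quasi-convex* if it has both properties. A continuous semi-strictly quasi-convex function is explicitly quasi-convex (Karamardian [12]; see also [11, Rem. 2.9]).

**Lemma 2.1.** *A function $g:Y\to\mathbb R$ is explicitly quasi-convex if and only if, for all $t\in\mathbb R$ and $y^0,y^1\in Y$,*

$$g(y^0)\le t,\quad g(y^1)<t\quad\Longrightarrow\quad g(y^\lambda)<t\ \text{ for all }\lambda\in(0,1]. \tag{2.2}$$

*Proof.* Necessity follows from quasi-convexity if $g(y^0)<t$, and from semi-strict quasi-convexity if $g(y^0)=t$. Conversely, $t=g(y^0)$ in (2.2) gives semi-strict quasi-convexity, and $t\downarrow\max\{g(y^0),g(y^1)\}$ gives quasi-convexity. ∎

In particular, finite maxima of explicitly quasi-convex functions are explicitly quasi-convex. So are their compositions with strictly increasing functions.

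### 2.3. The penalized problem $(\mathcal P_Y^F)$

For $F:Y\to\mathbb R^m$ we consider

$$F(y)\to\operatorname*{v-min}_{y\in Y}. \tag{$\mathcal P_Y^F$}$$

**Definition 2.2.** The function $F$ is an *exact penalization* of $(\mathcal P_X)$ if the following two conditions hold.

**P1.** There is a strictly increasing $\theta:\mathbb R\to\mathbb R$ with $F_i=\theta\circ f_i$ on $X$ for all $i\in I_m$.

**P2.** For every $y\in Y\setminus X$ there is $x\in X$ with $F(x)<F(y)$.

**Lemma 2.3.** *If $F$ is an exact penalization, then (1.2) holds. It also holds for $f_I$ and $F_I$ whenever $\emptyset\ne I\subseteq I_m$.*

*Proof.* P1 and P2 pass to subfamilies, so let $I=I_m$. By P2, no point of $Y\setminus X$ belongs to any of the six sets in (1.2). Let $x^0\in X$.

Suppose that $F(y)\le F(x^0)$ for some $y\in Y\setminus X$. Then P2 yields $x\in X$ with $F(x)<F(x^0)$, hence $f(x)<f(x^0)$, and $x^0$ belongs to none of the six sets. Otherwise every $y\in Y$ with $F(y)\le F(x^0)$ lies in $X$, where $F$ and $f$ order points in the same way. ∎

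**Remark 2.4.** Exactness is easy to combine with either continuity or generalized convexity; the difficulty is to have both. Let $\varphi:Y\to[0,\infty)$ be continuous with zero set $X$. Put $g_i:=\theta\circ f_i$, where $\theta:\mathbb R\to(0,1)$ is an increasing homeomorphism.

1°. Setting $F_i:=g_i$ on $X$ and $F_i:=1+\varphi$ elsewhere gives an exact penalization. For convex $\varphi$ it preserves semi-strict quasi-convexity, but it jumps at the boundary of $X$.

2°. Let $\tau(a):=\inf_{x\in X}\max_j(g_j(x)-a_j)$ for $a\in\mathbb R^m$, a merit function in the spirit of [13]. It is Lipschitz continuous and nonpositive on $g[X]$. For continuous $f$, the functions $F_i:=g_i+\max\{0,\tau\circ g\}+\varphi$ therefore form a continuous exact penalization. Nothing guarantees their generalized convexity, and evaluating $\tau$ means solving a problem over $X$.

**Example 2.5.** Let $Y=\mathbb R^2$, $X=\{y\mid y_2\le0\}$ and $f(y)=(y_1^3,-y_1)$. For $\rho>0$, the function $f_1+\rho\, d_X$ vanishes at $(0,0)$ and at $(-1,1/\rho)$, and equals $3/8$ at their midpoint. So it is not quasi-convex for any $\rho>0$. The projective penalty of $f_1$ is the case $\rho=1$.

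## 3. Relationships between the problems $(\mathcal P_X)$ and $(\mathcal P_Y^F)$

The main result of the paper is the following.

**Theorem 3.1.** *Let $Y$ be open, and let $f:Y\to\mathbb R^m$ be continuous and componentwise semi-strictly quasi-convex. Assume one of the following:*

**(N)** *$\mathcal V$ is a normed space;*

**(S)** *$X$ is convex and $\operatorname{int}X\ne\emptyset$.*

*Then there is an exact penalization $F:Y\to\mathbb R^m$ of $(\mathcal P_X)$ with these properties:*

1°. *$F$ is continuous, and $F_i$ is constructed from $f_i$, $X$ and $Y$ alone.*

2°. *The equalities (1.2) hold for $f_I$ and $F_I$ whenever $\emptyset\neq I\subseteq I_m$.*

3°. *If $X$ is convex, then $F$ is componentwise semi-strictly quasi-convex on $Y$.*

*Under (S) one can take $F=f$ on $X$. Under (N) one can take for $\theta$ in P1 any increasing homeomorphism of $\mathbb R$ onto $(0,1)$.*

The idea is to measure, by a concave function, how deep a point lies in a lower-level set. We then raise the level until this depth equals the infeasibility of the point.

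### 3.1. Gauges of lower-level sets

In this subsection $Y$ is open, $g:Y\to\mathbb R$ is continuous and explicitly quasi-convex, and $K_t:=\{y\in Y\mid g(y)\le t\}$. For $z\in Y$ and $t>g(z)$, the set $K_t$ is a convex neighborhood of $z$. Hence its gauge with center $z$,

$$\gamma_z(t,y):=\inf\{\lambda>0\mid y-z\in\lambda(K_t-z)\},\qquad y\in\mathcal V,$$

is a continuous sublinear function of $y-z$. It is nonincreasing in $t$.

**Lemma 3.2.** *Let $z\in Y$ and $y\in\mathcal V$.*

1°. *For $t>g(z)$, we have $\gamma_z(t,y)<1$ if and only if $y\in Y$ and $g(y)<t$. If $y\in Y$ and $g(y)=t$, then $\gamma_z(t,y)=1$.*

2°. *The function $\gamma_z(\cdot,y)$ is continuous on $(g(z),\infty)$.*

*Proof.* 1°. If $y\in Y$ and $g(y)<t$, then $y\in\operatorname{int}K_t$, so $\gamma_z(t,y)<1$. If $\gamma_z(t,y)<1$, then $y=(1-s)w+sz$ with $w\in K_t$ and $s\in(0,1)$, and (2.2) gives $g(y)<t$. The last assertion follows because $\gamma_z(t,\cdot)\le1$ on $K_t$.

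2°. Put $w_\lambda:=z+(y-z)/\lambda$ for $\lambda>0$. By 1° and homogeneity, $\gamma_z(t,y)<\lambda$ holds if and only if $w_\lambda\in Y$ and $g(w_\lambda)<t$. This is an open condition on $t$. For $\lambda\geq 0$, the inequality $\gamma_z(t,y)\le\lambda$ holds if and only if $w_{\lambda'}\in Y$ and $g(w_{\lambda'})\le t$ for all $\lambda'>\lambda$. This is a closed condition on $t$. ∎

Fix points $z^k\in Y$, $k\geq1$, with $\inf_k g(z^k)=\inf_Y g$. We call continuous functions $\rho_k:\mathbb R\to[0,\infty)$ *admissible weights* if each $\rho_k$

- vanishes on $(-\infty,g(z^k)]$,
- increases strictly to $+\infty$ on $[g(z^k),\infty)$, and
- satisfies $\rho_k(t)\le1+|t|$ for all $t$.

One admissible choice is

$$\rho_k(t):=\frac{\max\{0,t-g(z^k)\}}{1+|g(z^k)|}. \tag{3.1}$$

For $y\in Y$ and $t\ge g(y)$, define

$$\delta_k(t,y):=\begin{cases}\rho_k(t)\big(1-\gamma_{z^k}(t,y)\big)&\text{if }t>g(z^k),\\ 0&\text{otherwise,}\end{cases}\qquad\quad \psi(t,y):=\sum_{k\ge1}2^{-k}\delta_k(t,y).$$

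**Lemma 3.3.** *Let the weights be admissible, and let $\varphi:Y\to[0,\infty)$ be continuous. For every $y\in Y$ there is exactly one number $\widehat g(y)\ge g(y)$ with*

$$\psi(\widehat g(y),y)=\varphi(y). \tag{3.2}$$

*Moreover:*

1°. *$\widehat g(y)=g(y)$ if and only if $\varphi(y)=0$.*

2°. *$\widehat g$ is continuous on $Y$.*

3°. *If $\varphi$ is convex, then $\widehat g$ is explicitly quasi-convex on $Y$.*

*Proof.* We have

$$0\le\delta_k(t,y)\le\rho_k(t)\le1+|t|, \tag{3.3}$$

so the series converges uniformly as long as $t$ stays bounded. For fixed $t$, each $\delta_k(t,\cdot)$ is continuous and concave on $K_t$. Hence so is $\psi(t,\cdot)$.

Now fix $y$. Each $\delta_k(\cdot,y)$ is nondecreasing on $[g(y),\infty)$. It is continuous at points $t>g(z^k)$ by Lemma 3.2, and at points $t\le g(z^k)$ by (3.3). Thus $\psi(\cdot,y)$ is continuous. By Lemma 3.2, $\psi(g(y),y)=0$.

Let $g(y)\le t<t'$, and choose $k$ with $g(z^k)<t'$. Then $\rho_k(t')>\rho_k(t)$ and $\gamma_{z^k}(t',y)<1$, which gives $\delta_k(t',y)>\delta_k(t,y)$. For $s\ge t'$ we also have

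$$\delta_k(s,y)\ge\rho_k(s)\big(1-\gamma_{z^k}(t',y)\big)\to\infty\qquad(s\to\infty).$$

So $\psi(\cdot,y)$ is an increasing bijection of $[g(y),\infty)$ onto $[0,\infty)$. This proves existence, uniqueness and 1°. It also gives

$$\begin{aligned}\widehat g(y)\le t&\iff g(y)\le t\ \text{ and }\ \psi(t,y)\ge\varphi(y),\\ \widehat g(y)<t&\iff g(y)<t\ \text{ and }\ \psi(t,y)>\varphi(y).\end{aligned} \tag{3.4}$$

For fixed $t$, the first line describes a relatively closed subset of $Y$ and the second an open one. This proves 2°.

For 3°, let $\widehat g(y^0)\le t$, $\widehat g(y^1)<t$ and $\lambda\in(0,1]$. By (2.2), $g(y^\lambda)<t$. The function $\psi(t,\cdot)-\varphi$ is concave on $K_t$, nonnegative at $y^0$ and positive at $y^1$. It is therefore positive at $y^\lambda$. Now (3.4) gives $\widehat g(y^\lambda)<t$, and Lemma 2.1 applies. ∎

### 3.2. The radial retraction

Let $X$ be convex and $\tilde x\in\operatorname{int}X$. Here $Y$ need not be open. With $\mu$ the gauge of $X-\tilde x$, put

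$$\nu(y):=\max\{1,\mu(y-\tilde x)\},\qquad b(y):=\tilde x+\frac{y-\tilde x}{\nu(y)}.$$

The function $\nu$ is continuous and convex, and it equals $1$ exactly on $X$. The map $b$ is a continuous retraction onto $X$.

**Lemma 3.4.** *If $h:Y\to\mathbb R$ is explicitly quasi-convex, then so is $g:=\max\{h,h\circ b\}$.*

*Proof.* We may assume $\tilde x=0$. Let $g(y^0)\le t$, $g(y^1)<t$ and $\lambda\in(0,1]$. Put $\bar\nu:=(1-\lambda)\nu(y^0)+\lambda\nu(y^1)$ and

$$w:=\frac{y^\lambda}{\bar\nu}=\frac{(1-\lambda)\nu(y^0)}{\bar\nu}\,b(y^0)+\frac{\lambda\nu(y^1)}{\bar\nu}\,b(y^1).$$

Applying (2.2) to the pairs $y^0,y^1$ and $b(y^0),b(y^1)$, we get $h(y^\lambda)<t$ and $h(w)<t$. Since $1\le\nu(y^\lambda)\le\bar\nu$, the point $b(y^\lambda)$ is a convex combination of $w$ and $y^\lambda$. Hence $h(b(y^\lambda))<t$, and so $g(y^\lambda)<t$. ∎

### 3.3. Proof of Theorem 3.1

By Lemma 2.3, it suffices to obtain P1, P2, 1° and 3°.

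*Case (S).* Put $g_i:=\max\{f_i,f_i\circ b\}$. This function is continuous, equals $f_i$ on $X$, and is explicitly quasi-convex by Lemma 3.4. Apply Lemma 3.3 to $g_i$, with the weights (3.1) and $\varphi:=\nu-1$, and put $F_i:=\widehat{g_i}$.

Then $F_i$ is continuous, explicitly quasi-convex, and equal to $f_i$ on $X$. For $y\in Y\setminus X$ we have

$$F_i(y)>g_i(y)\ge f_i(b(y))=F_i(b(y))\qquad\text{for all }i\in I_m.$$

So P2 holds with $x=b(y)$.

*Case (N).* Fix $i$ and put $g:=\theta\circ f_i$, which takes its values in $(0,1)$. For $s>g(z^k)$ let

$$r_k(s):=\min\{1,\,d_{\mathcal V\setminus K_s}(z^k)\}.$$

This function is positive and nondecreasing. Define

$$\rho_k(t):=\int_{g(z^k)}^t r_k(s)\,ds\quad\text{for }t>g(z^k),$$

and $\rho_k(t):=0$ otherwise. For $t>g(z^k)$ we have $\rho_k(t)\le t\,r_k(t)$, and these weights are admissible.

Apply Lemma 3.3 with $\varphi:=2d_X$, and put $F_i:=\widehat g$. Then $F_i$ is continuous and equals $\theta\circ f_i$ on $X$. If $X$ is convex, then $\varphi$ is convex, so $F_i$ is explicitly quasi-convex.

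It remains to prove P2. Given $y\in Y\setminus X$, choose $x\in X$ with $\|x-y\|<2d_X(y)$. This choice does not depend on $i$. Put $t:=F_i(y)$. We show that $g(x)<t$.

This is clear if $t>1$, so let $t\le1$. By (3.2), $\|x-y\|<\psi(t,y)$. Since $\sum_k2^{-k}=1$, there is $k$ with $\|x-y\|<\delta_k(t,y)$. For this $k$ we have $t>g(z^k)$ and $\rho_k(t)\le r_k(t)$. The set $K_t$ contains the open ball of radius $r_k(t)$ around $z^k$. By sublinearity of the gauge,

$$\gamma_{z^k}(t,x)\le\gamma_{z^k}(t,y)+\frac{\|x-y\|}{r_k(t)}<1 .$$

Lemma 3.2 gives $g(x)<t$, that is, $F_i(x)<F_i(y)$. ∎

### 3.4. Discussion of the assumptions

Convexity of $X$ is necessary for statement 3° of Theorem 3.1.

**Proposition 3.5.** *Let $\mathcal V$ be normed, let $X$ be nonconvex, and let $m\geq1$. There is a continuous, componentwise convex $f:Y\to\mathbb R^m$ such that every componentwise quasi-convex $F$ satisfying P1 violates both of the first two equalities in (1.2).*

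*Proof.* Choose $x^0,x^1\in X$ and $y\in[x^0,x^1]\setminus X$. Put $f_i:=d_{[x^0,x^1]}$ for all $i$. Then $x^0\in\operatorname{Eff}(X\mid f)$ and $F(x^0)=F(x^1)$, so $F(y)\le F(x^0)$. By (2.1), either equality would force $y\in X$. ∎

For a set $Y$ that is not open, Lemma 3.4 still gives a reduction to one problem, at the cost of either an intersection or an additional objective.

**Proposition 3.6.** *Let $X$ be convex with $\operatorname{int}X\neq\emptyset$, let $f:Y\to\mathbb R^m$ be arbitrary, and put $G_i:=\max\{f_i,f_i\circ b\}$. Then $G_i$ inherits continuity and explicit quasi-convexity from $f_i$, and*

$$\operatorname{Eff}(X\mid f)=X\cap\operatorname{Eff}(Y\mid G)=\operatorname{Eff}(Y\mid(G,\nu)),$$

$$\operatorname{WEff}(X\mid f)=X\cap\operatorname{WEff}(Y\mid G),\qquad \operatorname{SEff}(X\mid f)=\operatorname{SEff}(Y\mid(G,\nu)).$$

*Proof.* The inheritance follows from the continuity of $b$ and Lemma 3.4. We have $G=f$ on $X$ and $G(b(y))\le G(y)$ on $Y$. So if $y$ dominates, or strictly dominates, a point of $X$ with respect to $G$, then $b(y)$ does the same. This gives the two formulas with intersections.

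With respect to $(G,\nu)$, each $y\notin X$ is dominated by $b(y)$. Moreover, $(G,\nu)(y)\le(G,\nu)(x)$ with $x\in X$ forces $y\in X$. This gives the other two formulas. ∎

Next we consider inequality constraints. In normed spaces the Slater condition, which is used in [11, Cor. 4.12, Cor. 4.17], is not needed.

**Corollary 3.7.** *Let $X=\{x\in\mathcal V\mid c_1(x)\le0,\dots,c_q(x)\le0\}$ be nonempty, with continuous quasi-convex functions $c_j$. Assume that $\mathcal V$ is normed or that some point satisfies all inequalities strictly. Then every continuous, componentwise semi-strictly quasi-convex $f:\mathcal V\to\mathbb R^m$ has an exact penalization on $Y=\mathcal V$ with the same two properties.*

*Proof.* The set $X$ is closed and convex, and (N) or (S) holds. ∎

## 4. Problems in finite-dimensional spaces

In this section $\mathcal V=Y=\mathbb R^n$ and $X$ is convex.

### 4.1. Defining $F$ by the vertices of a simplex

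Let $S$ be a simplex with vertices $v^0,\dots,v^n$ whose interior contains the closed unit ball. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, with $\varphi=0$ on $X$ and $\varphi\ge d_X$; for instance, $\varphi=d_X$. Put $\alpha_i:=\inf_{\mathbb R^n}f_i\in[-\infty,\infty)$ and

$$F_i(y):=\max\big\{f_i(y+\varphi(y)v^0),\ \dots,\ f_i(y+\varphi(y)v^n),\ \alpha_i+\varphi(y)\big\}. \tag{4.1}$$

The last entry is omitted if $\alpha_i=-\infty$.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous and componentwise semi-strictly quasi-convex. Then (4.1) defines an exact penalization with $F=f$ on $X$ that is continuous and componentwise semi-strictly quasi-convex. If $f_i$ is convex, or locally Lipschitz continuous, then so is $F_i$.*

*Proof.* The equality $F=f$ on $X$ is clear. So are the continuity assertions, because $\varphi$ is locally Lipschitz continuous.

Put $S(y):=y+\varphi(y)S$. By quasi-convexity, the maximum $G_i(y)$ of the first $n+1$ entries in (4.1) is the maximum of $f_i$ over $S(y)$. Since $\varphi$ and $S$ are convex and $0\in S$,

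$$S(y^\lambda)\subseteq(1-\lambda)S(y^0)+\lambda S(y^1).$$

Hence $G_i$ inherits property (2.2) from $f_i$, and it is convex if $f_i$ is. Both properties pass to $F_i=\max\{G_i,\alpha_i+\varphi\}$.

To prove P2, let $y\notin X$ and let $x$ be its nearest point in $X$. Then $x\in\operatorname{int}S(y)$. Fix $i$ and put $t:=G_i(y)$. The two cases below reflect the fact that interior local maximum points of explicitly quasi-convex functions are global minimum points (see Bagdasar and Popovici [2]).

*Case 1:* $t=\alpha_i$. Then $f_i(x)\le t<\alpha_i+\varphi(y)\le F_i(y)$.

*Case 2:* $t>\alpha_i$. Choose $z$ with $f_i(z)<t$, and $\varepsilon>0$ with $x':=x+\varepsilon(x-z)\in S(y)$. Then $f_i(x')\le t$, and $x=(x'+\varepsilon z)/(1+\varepsilon)$. By (2.2), $f_i(x)<t\le F_i(y)$. ∎

**Example 4.2.** In Example 2.5, take $\varphi(y)=y_2^+:=\max\{0,y_2\}$. Then (4.1) gives

$$F(y)=\big((y_1+\kappa_1y_2^+)^3,\ -y_1+\kappa_2y_2^+\big),\qquad \kappa_1=\max_jv_1^j,\quad\kappa_2=\max_j(-v^j_1).$$

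**Remark 4.3.** Let $X=\{x\mid c(x)\le0\}$ be bounded, where $c=\max_jc_j$ is convex and $c(\tilde x)=-\sigma<0$. Then one can take

$$\varphi=\frac{D}{\sigma}\max\{0,c\},\qquad D=\max_{x\in X}\|x-\tilde x\|.$$

Indeed, $\varphi\geq d_X$ is Robinson's error bound [15]: if $s=c(y)>0$, then $x=(\sigma y+s\tilde x)/(\sigma+s)$ lies in $X$, and $y-x=(s/\sigma)(x-\tilde x)$. So no projection has to be computed.

### 4.2. The number of function values

We allow rules much more general than (4.1). They may choose their points adaptively and mix the components. A *$k$-point rule* for two objectives consists of continuous maps

$$p^j:\mathbb R^n\times(\mathbb R^2)^{j-1}\to\mathbb R^n\quad(j\in I_k),\qquad \Psi:\mathbb R^n\times(\mathbb R^2)^k\to\mathbb R^2.$$

It assigns to $f:\mathbb R^n\to\mathbb R^2$ the function

$$Tf(y):=\Psi(y,a^1,\dots,a^k),\qquad\text{where } a^j:=f\big(p^j(y,a^1,\dots,a^{j-1})\big).$$

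Let $\mathcal F$ be the class of continuous $f:\mathbb R^n\to\mathbb R^2$ whose components are semi-strictly quasi-convex and unbounded below. On $\mathcal F$, formula (4.1) is an $(n+1)$-point rule.

**Theorem 4.4.** *Let $n\ge2$, and let $\operatorname{bd}X$ contain a segment. Let $T$ be a $k$-point rule. Suppose that for every $f\in\mathcal F$ the function $F=Tf$ is componentwise quasi-convex, equals $f$ on $X$, and satisfies at least one of the first two equalities in (1.2). Then $k\ge n+1$.*

*Proof.* Put $q^j(y):=p^j(y,0,\dots,0)$ and $A(y):=\Psi(y,0,\dots,0)$. By induction on $j$,

$$f(q^1(y))=\dots=f(q^k(y))=0\quad\Longrightarrow\quad Tf(y)=A(y). \tag{4.2}$$

*Step 1: there is $y\notin X$ with $A(y)\le0$.* Let $\bar x$ be the midpoint of a segment $[x^0,x^1]\subseteq\operatorname{bd}X$. Choose $a\in[x^0,\bar x)$ different from all $q^j(\bar x)$. Since $n\ge2$, some ray $R=a+[0,\infty)e$ with $\|e\|=1$ misses all these points. Fix $r>0$ with $d_R(q^j(\bar x))>r$ for all $j$.

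For $\varepsilon\in(0,1)$ put

$$h_\varepsilon(z):=d_R(z)-r-\varepsilon\langle e,z-a\rangle,\qquad g_\varepsilon:=\min\{h_\varepsilon,\varepsilon h_\varepsilon\}.$$

The function $h_\varepsilon$ is convex and unbounded below, and $g_\varepsilon$ is its composition with an increasing homeomorphism of $\mathbb R$. So $(g_\varepsilon,g_\varepsilon)\in\mathcal F$.

As $\varepsilon\downarrow0$, we have $g_\varepsilon\to g:=\min\{d_R-r,0\}$ locally uniformly. Since the rule is continuous, $T(g_\varepsilon,g_\varepsilon)$ converges pointwise to the continuous function $H:=T(g,g)$. Therefore $H$ is componentwise quasi-convex and equals $(g,g)$ on $X$.

In particular, $H(x^1)\le0$, and $H<0$ on an open ball $B$ around $a$. Hence $H\le0$ on $\operatorname{conv}(B\cup\{x^1\})$, which is a neighborhood of $\bar x$. For $y$ near $\bar x$, the function $g$ vanishes at all $q^j(y)$. So (4.2) gives $A(y)=H(y)\le0$. As $\bar x\in\operatorname{bd}X$, we can fix such a point $y$ outside $X$.

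*Step 2.* Suppose that $k\le n$. Then some nonconstant affine function $\ell$ vanishes at all $q^j(y)$. We find $f\in\mathcal F$ vanishing at these points, and $x\in\operatorname{Eff}(X\mid f)$ with $f(x)\ge0$.

*Case 1:* $\ell(x)=0$ for some $x\in X$. Take $f:=(\ell,-\ell)$, for which every point of $X$ is efficient.

*Case 2:* $\ell$ has no zero in $X$. Since $X$ is convex, we may assume $\ell>0$ on $X$. Choose a direction $e'$ along which $\ell$ strictly decreases, and put

$$C:=\operatorname{conv}\{q^1(y),\dots,q^k(y)\}+[0,\infty)e',\qquad h:=\ell+d_C.$$

The function $h$ is convex, unbounded below, zero at all $q^j(y)$ and positive on $X$.

Let $L$ be a Lipschitz constant of $\ell$. A point of $X$ with $h\le M$ lies within distance $M$ of the bounded set $\{z\in C\mid\ell(z)\ge-LM\}$. Hence $h$ attains its minimum over $X$ at some point $x$. Take $f:=(h,h)$.

In both cases (4.2) gives $Tf(y)=A(y)\le0\le Tf(x)$. By (2.1), either of the two equalities forces $y\in X$, a contradiction. ∎

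The assumption on $X$ holds for every polyhedron in $\mathbb R^n$, $n\geq 2$, that has more than one point and differs from $\mathbb R^n$.

## 5. Problems with quasi-convex objective functions

Let $\mathcal V=Y=\mathbb R^n$. Once semi-strictness is dropped, exact penalization within the class depends on the shape of $X$.

**Theorem 5.1.** *For a nonempty closed set $X\subsetneq\mathbb R^n$, the following statements are equivalent:*

1°. *$X$ is convex and $\operatorname{bd}X$ contains no segment.*

2°. *For every $m$, every continuous, componentwise quasi-convex $f:\mathbb R^n\to\mathbb R^m$ has a continuous, componentwise quasi-convex exact penalization.*

3°. *For every continuous, componentwise quasi-convex $f:\mathbb R^n\to\mathbb R^2$, there is a continuous, componentwise quasi-convex $F$ that satisfies P1 and at least one of the first two equalities in (1.2).*

We prepare the proof under assumption 1°, which implies:

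**(R)** A nonzero linear functional has at most one maximum point on $X$.

Consider the closed set

$$N:=\{(x,u)\in X\times\mathbb R^n\mid \|u\|=1,\ \langle u,z-x\rangle\le0\text{ for all }z\in X\},$$

and put

$$N(y):=\{(x,u)\in N\mid\langle u,y-x\rangle>0\}.$$

The first components of $N(y)$ are boundary points visible from $y$. If $y\in X$, then $N(y)=\emptyset$. If $y\notin X$ and $P$ denotes the metric projection onto $X$, then

$$\pi(y):=\Big(Py,\ \frac{y-Py}{d_X(y)}\Big)\in N(y).$$

For $k\ge1$, let

$$D_k:=\{y\in\mathbb R^n\mid\langle u,y-x\rangle\le0\text{ for all }(x,u)\in N\text{ with }\|x\|>k\}.$$

These sets are closed and convex, they contain $X$, and they increase with $k$.

**Lemma 5.2.** *Let $X$ satisfy 1° of Theorem 5.1.*

1°. *Let $y\notin X$, $(x,u)\in N$ and $\langle u,y-x\rangle=0$. Then $x$ is a limit of first components of elements of $N(y)$.*

2°. *The set $\Omega:=\bigcup_kD_k$ equals $\bigcup_k\operatorname{int}D_k$.*

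*Proof.* 1°. For $\varepsilon\in(0,1)$, the point $x+\varepsilon(y-x)$ lies outside $X$ by (R). Put $(x^\varepsilon,u^\varepsilon):=\pi(x+\varepsilon(y-x))$. The affine function

$$s\mapsto\langle u^\varepsilon,x+s(y-x)-x^\varepsilon\rangle$$

is nonpositive at $0$ and positive at $\varepsilon$, hence positive at $1$. So $(x^\varepsilon,u^\varepsilon)\in N(y)$. By continuity of $P$, $x^\varepsilon\to x$ as $\varepsilon\downarrow0$.

2°. Suppose that $y$ lies in no set $\operatorname{int}D_k$. Then there are $y^k\to y$ and $(x^k,u^k)\in N(y^k)$ with $\|x^k\|>k$. Along a subsequence, $u^k\to u$ and $x^k/\|x^k\|\to e$. The unit vector $e$ is a recession direction of $X$. For every $z\in X$ we have

$$\langle u^k,z\rangle\le\langle u^k,x^k\rangle<\langle u^k,y^k\rangle.$$

Passing to the limit gives $\langle u,z\rangle\le\langle u,y\rangle$. Dividing by $\|x^k\|$ first gives $\langle u,e\rangle=0$.

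If $y+se\in X$ for some $s\ge0$, then $y+se$ and $y+(s+1)e$ both maximize $\langle u,\cdot\rangle$ on $X$, contrary to (R). So $(\bar x^s,\bar u^s):=\pi(y+se)$ is defined for all $s\ge0$. Since $\bar x^s+e\in X$, we have $\langle\bar u^s,e\rangle\le0$. Therefore

$$\langle\bar u^s,y-\bar x^s\rangle\ge\langle\bar u^s,y+se-\bar x^s\rangle>0.$$

Moreover, $\|y+se-\bar x^s\|=d_X(y+se)\le d_X(y)$, so $\|\bar x^s\|\to\infty$ as $s\to\infty$. Thus $y$ lies in no set $D_k$. ∎

*Proof of Theorem 5.1.* 1° ⟹ 2°. Fix an increasing homeomorphism $\theta:\mathbb R\to(0,1)$ and an index $i$. Put $g:=\theta\circ f_i$ and

$$v(y):=\sup\{g(x)+\langle u,y-x\rangle\mid(x,u)\in N(y)\},\qquad G:=\max\{g,v\},$$

where $\sup\emptyset=-\infty$. Since $v\le1+d_X$, the function $G$ is real-valued. For $t\in\mathbb R$,

$$\{y\mid v(y)\le t\}=\bigcap_{(x,u)\in N}\big\{y\mid\langle u,y-x\rangle\le\max\{0,t-g(x)\}\big\}.$$

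So $G$ is quasi-convex and lower semi-continuous.

We claim that $G$ is upper semi-continuous at each $y\in\Omega$. Otherwise there are $t>G(y)$, points $y^k\to y$ and pairs $(x^k,u^k)\in N(y^k)$ with

$$g(x^k)+\langle u^k,y^k-x^k\rangle>t.$$

By Lemma 5.2, $y\in\operatorname{int}D_j$ for some $j$, so the sequence $(x^k)$ is bounded. A cluster point $(x,u)\in N$ of the pairs satisfies

$$\langle u,y-x\rangle\ge0,\qquad g(x)+\langle u,y-x\rangle\ge t.$$

*Case 1:* $\langle u,y-x\rangle>0$. Then $v(y)\ge t$.

*Case 2:* $\langle u,y-x\rangle=0$ and $y\in X$. Then $x=y$ by (R), so $g(y)\ge t$.

*Case 3:* $\langle u,y-x\rangle=0$ and $y\notin X$. Then $v(y)\ge g(x)\ge t$, by Lemma 5.2 and the continuity of $g$.

Each case contradicts $G(y)<t$. So $G$ is continuous on $\Omega$.

The set $\Omega$ is open. Hence $\{y\notin\Omega\mid\|y\|\le k\}$ is compact, and it is disjoint from the closed set $D_k$. Choose $M_k>0$ with $M_kd_{D_k}\ge2$ on this compact set, and put

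$$w:=\sum_{k\geq1}M_kd_{D_k}:\mathbb R^n\to[0,\infty].$$

The function $w$ is convex and lower semi-continuous. It vanishes on $X$ and is at least $2$ outside $\Omega$. On $\Omega$ the sum is locally finite by Lemma 5.2, so $w$ is continuous there. Define

$$F_i:=\min\big\{1,\ \max\{G,w\}\big\}.$$

This function is quasi-convex and continuous on $\Omega$. By the lower semi-continuity of $w$, it equals $1$ near each point outside $\Omega$. So it is continuous on $\mathbb R^n$. On $X$ it equals $g$. For $y\notin X$, the pair $\pi(y)$ gives

$$F_i(y)\ge\min\{1,\ g(Py)+d_X(y)\}>g(Py)=F_i(Py).$$

Thus P1 and P2 hold.

2° ⟹ 3°. This is Lemma 2.3.

3° ⟹ 1°. By Proposition 3.5, $X$ is convex. Suppose that $[x^0,x^1]\subseteq\operatorname{bd}X$ is a segment, with midpoint $\bar x$. Choose an affine function $\ell$ with $\ell(x^0)=-2$ and $\ell(x^1)=2$. Put

$$\eta(s):=s-\max\{-1,\min\{1,s\}\},\qquad f:=(\eta\circ\ell,\,-\eta\circ\ell).$$

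Since $\eta$ is monotone, $f$ is componentwise quasi-convex. Since $f_1+f_2=0$, every point of $X$ is efficient.

Let $F$ be as in 3°. We have $F_1(x^0)=\theta(-1)<\theta(0)$, so $F_1<\theta(0)$ on an open ball $B$ around $x^0$. Also $F_1(z)=\theta(0)$ at the point $z\in[x^0,x^1]$ with $\ell(z)=1$. Hence $F_1\le\theta(0)=F_1(\bar x)$ on $\operatorname{conv}(B\cup\{z\})$, which is a neighborhood of $\bar x$. Symmetrically, $F_2\le F_2(\bar x)$ near $\bar x$.

Since $\bar x\in\operatorname{bd}X$, there is $y\notin X$ with $F(y)\le F(\bar x)$. By (2.1), this contradicts either of the two equalities. ∎

**Remark 5.3.** If $X$ is bounded and satisfies 1°, then $\Omega=\mathbb R^n$, and neither $\theta$ nor $w$ is needed. One can take $g=f_i$ and $F_i=G$, so that $F=f$ on $X$. Strict convexity of a body also plays a central role in the extension results of [6], together with the absence of asymptotic directions. Theorem 5.1 needs no condition on asymptotic directions. Here $f$ is given on the whole space, and its values may be rescaled.

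## 6. Concluding remarks

Consider continuous semi-strictly quasi-convex objectives on an open convex set. Theorem 3.1 shows that a closed convex constraint can be eliminated without changing the class of the problem, the number of objectives or any of the three solution sets. It requires that the space is normed or that the constraint set has an interior point. In $\mathbb R^n$, the convex sets are exactly the closed sets for which this is always possible. For quasi-convex objectives, the corresponding sets are the convex ones without boundary segments.

The construction in Section 3 is implicit, whereas (4.1) can be evaluated directly once $\varphi$ and the infima $\alpha_i$ are known. We have not decided whether openness of $Y$ can be dropped from Theorem 3.1, or whether fewer than $n+1$ function values suffice when $\operatorname{bd}X$ contains no segment. We have also treated only the componentwise order, and not the general cones of [9].

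## References

[1] M. Apetrii, M. Durea and R. Strugariu, *A new penalization tool in scalar and vector optimization*, Nonlinear Anal. **107** (2014), 22–33.

[2] O. Bagdasar and N. Popovici, *Unifying local-global type properties in vector optimization*, J. Global Optim. **72** (2018), 155–179.

[3] A. Cambini and L. Martein, *Generalized Convexity and Optimization: Theory and Applications*, Springer, Berlin, 2009.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] C. A. De Bernardi and L. Veselý, *Extendability of continuous quasiconvex functions from subspaces*, arXiv:2212.13789.

[6] C. A. De Bernardi and L. Veselý, *Extending quasiconvex functions from uniformly convex sets*, arXiv:2603.05206.

[7] G. Galvan, M. Sciandrone and S. Lucidi, *A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints*, Comput. Optim. Appl. **80** (2021), 33–53.

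[8] C. Günther, *Pareto efficient solutions in multi-objective optimization involving forbidden regions*, Investigación Operacional **39** (2018), 353–390.

[9] C. Günther, E. Köbis, P. Schmölling and C. Tammer, *Vectorial penalisation in vector optimisation in real linear-topological spaces*, 2023.

[10] C. Günther and C. Tammer, *Relationships between constrained and unconstrained multi-objective optimization and application in location theory*, Math. Methods Oper. Res. **84** (2016), 359–387.

[11] C. Günther and C. Tammer, *On generalized-convex constrained multi-objective optimization*, Report No. 02 (2017), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg; Pure Appl. Funct. Anal. **3** (2018), no. 3. Statement numbers refer to the report.

[12] S. Karamardian, *Strictly quasi-convex (concave) functions and duality in mathematical programming*, J. Math. Anal. Appl. **20** (1967), 344–358.

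[13] C. G. Liu, K. F. Ng and W. H. Yang, *Merit functions in vector optimization*, Math. Program. **119** (2009), 215–237.

[14] V. I. Norkin, *The projective exact penalty method for general constrained optimization*, preprint, V. M. Glushkov Institute of Cybernetics, Kyiv, 2022.

[15] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control **13** (1975), 271–273.

[16] J. J. Ye, *The exact penalty principle*, Nonlinear Anal. **75** (2012), 1642–1654.
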